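# Proving the Correctness of Median Randomization Intervals through Endpoint Shifting

Claude

*Autonomous unpublished manuscript*

## Abstract

An error bar on a differentially private (DP) median is useful only if it reliably contains the true median. PostRI, due to Humphries et al., selects the center and the radius of such an interval with two exponential mechanisms. Its correctness proof applies a utility theorem to each mechanism, works through two cases, and adds the failure probabilities $\beta_1$ and $\beta_2$. We give a short proof from the definitions, based on one cancellation between the two mechanisms. It covers every split of the privacy budget and lowers the failure bound from $\beta_1+\beta_2$ to $\max(\beta_1,\beta_2)$. We also state an assumption that the original proof uses implicitly, show that it cannot be dropped, and verify it for all sufficiently large datasets.

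## 1 Introduction

The error of a DP median depends on how the private records are spaced, so an analyst cannot infer it from the privacy parameters. Sun et al. [6] addressed this by privately releasing an interval that contains the median with high probability. Humphries et al. [3] call this a *randomization interval (RI)*. Their algorithm, PostRI, releases a standard DP median and then privately selects a radius around it.

In this work, we revisit their main theorem, which says that the interval is correct with probability at least $1-\beta_1-\beta_2$ [3, Theorem 3.3]. The only proof we know is theirs. It bounds the error of each mechanism separately, converts both bounds into rank inequalities, and combines them on each side of the median.

We instead look directly at an interval that misses. Suppose it holds $f$ records on its sparser side. Then its endpoint nearer the median is a better estimate than its center by at least $f$ ranks. A large $f$ therefore makes the center unlikely compared with that endpoint, while a small $f$ makes the radius unlikely. When the two probabilities are multiplied, $f$ cancels, and the theorem follows by counting. The proof needs no utility theorem and treats both sides of the median together.

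## 2 Background

**Definition 1 (Exponential Mechanism [4]).** Given a budget $\epsilon$ and a utility $v$ of sensitivity $1$ on a finite set of candidates, the exponential mechanism selects $z$ with probability proportional to $e^{\epsilon v(z)/2}$.

This mechanism is $\epsilon$-DP [4]. For correctness we need only that any two candidates $z,z'$ satisfy

$$\Pr[z]=\Pr[z']\,e^{\epsilon(v(z)-v(z'))/2}\le e^{\epsilon(v(z)-v(z'))/2}.\tag{1}$$

### 2.1 Problem Setup

We use the setting of [3]. The dataset consists of $n\ge1$ distinct elements of $\mathcal Y=\{0,\dots,N\}$, so the Lipschitz constant $\ell$ of [3] is $1$. For real $t$, let $R(t)$ be the number of records that are at most $t$.

**Definition 2 (Miss).** A center $o$ and a radius $b$ *cover* the median if

$$R(o-b)\le n/2\le R(o+b).\tag{2}$$

Otherwise, the pair $(o,b)$ *misses*.

## 3 Correctness of PostRI

We begin with the two mechanisms, then identify the assumption behind their guarantee, and finally state our result.

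### 3.1 Median and RI Mechanisms

Fix budgets $\epsilon_1,\epsilon_2>0$, parameters $\beta_1,\beta_2\in(0,1)$, and a step size $s\in[1,N]$, which need not be an integer. Set

$$\gamma_1=\frac2{\epsilon_1}\log\frac N{\beta_1},\qquad \gamma_2=\frac2{\epsilon_2}\log\frac N{s\beta_2},\qquad \gamma=\gamma_1+\gamma_2 .$$

PostRI draws a center $\hat o\in\mathcal Y$ using budget $\epsilon_1$ and utility

$$u(y)=-|R(y)-n/2|.$$

Given $\hat o=o$, it draws a radius $\hat b$ from the multiples of $s$ in $(0,N]$, using budget $\epsilon_2$ and utility

$$q(o,b)=-|f(o,b)-\gamma-s|,$$

where

$$f(o,b)=\min\{R(o+b)-R(o),\ R(o)-R(o-b)\}.$$

We write $p(o)$ and $p(b\mid o)$ for the two distributions. Replacing a record changes the number of records in any interval by at most one. Both utilities therefore have sensitivity $1$, and the output is $(\epsilon_1+\epsilon_2)$-DP, as observed in [3].

### 3.2 The Feasibility Assumption

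Let $m$ be the $\lceil n/2\rceil$-th smallest record, which maximizes $u$. The centers within $\gamma_1$ of optimal form the set

$$C=\{o\in\mathcal Y: u(o)\ge u(m)-\gamma_1\}.$$

Call a center $o$ *feasible* if some radius has $q(o,b)\ge -s$. In other words, the second mechanism can reach its target up to the quantization error.

> **Feasibility Assumption:** Every center in $C$ is feasible.

Humphries et al. do not state this assumption, but they use it to pass from their Equation (12) to their Equation (13). Without it the guarantee is false, and PostRI can miss with probability arbitrarily close to $1/2$ (Claim 1). The assumption holds for every dataset with

$$n\ge4\gamma_1+2\gamma_2+2s+3\tag{3}$$

(Claim 2). Both claims are proved in Appendix B.

### 3.3 Correctness Guarantee

**Theorem 3.1.** *Under the feasibility assumption, with probability at least $1-\max(\beta_1,\beta_2)$ over both draws,*

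$$R(\hat o-\hat b)\le n/2\le R(\hat o+\hat b).$$

This implies the bound $1-\beta_1-\beta_2$ of [3], for the same algorithm and the same parameters. The complete proof is in Appendix A.

## 4 Concluding Remarks

The correctness of PostRI comes down to comparing the center of a failed interval with one of its endpoints. The comparison also shows that the algorithm is conservative. With an even budget split and enough records, its failure probability is at most about $\beta_1\beta_2/N$ (Claim 3). A natural next step is to measure how much this slack can shorten intervals on real data.

## A Proof of Theorem 3.1

Let $\lambda=\min(\epsilon_1,\epsilon_2)/2$. We start with a single radius.

**Lemma A.1.** *For every radius $b$,*

$$\Pr[\hat o\text{ is feasible},\ \hat b=b,\text{ and }(\hat o,b)\text{ misses}]\le e^{-\lambda\gamma}.$$

*Proof.* Suppose that $o$ is feasible and $(o,b)$ misses, and write $f=f(o,b)$. The ranks on $[o-b,o+b]$ all lie strictly on one side of $n/2$. Let $y=\lfloor o+b\rfloor$ if they lie below and $y=\lfloor o-b\rfloor$ if they lie above. Then $y$ is between $o$ and $m$, so $y\in\mathcal Y$. Its rank is closer to $n/2$ than that of $o$ by at least $f$, so (1) gives

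$$p(o)\le p(y)\,e^{-\lambda f}.\tag{4}$$

Next, $q(o,b)\le f-\gamma-s$, while some radius has utility at least $-s$. By (1) again,

$$p(b\mid o)\le\min\{1,\ e^{\epsilon_2(f-\gamma)/2}\}\le e^{\lambda(f-\gamma)}.\tag{5}$$

Multiplying (4) and (5) gives $p(o)\,p(b\mid o)\le p(y)\,e^{-\lambda\gamma}$.

For fixed $b$, the map $o\mapsto y$ is injective, because the sign of $R(y)-n/2$ tells us which shift to undo. The terms $p(y)$ therefore sum to at most $1$. ∎

**Theorem 3.1 (restated).** *Under the feasibility assumption, $(\hat o,\hat b)$ misses with probability at most $\beta=\max(\beta_1,\beta_2)$.*

*Proof.* Since $R$ is monotone, $C$ is a block of $L+1$ consecutive integers containing $m$, for some $L\ge0$. By (1), each of the other $N-L$ centers has probability at most $e^{-\epsilon_1\gamma_1/2}\le\beta/N$.

Any radius $b>|o-m|$ satisfies (2), so a miss centered in $C$ uses one of at most $L/s$ radii. By Lemma A.1, each of these radii contributes at most

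$$e^{-\lambda\gamma}\le\max\{e^{-\epsilon_1\gamma_1/2},\ e^{-\epsilon_2\gamma_2/2}\}\le s\beta/N .$$

The probability of a miss is thus at most $(N-L)\,\beta/N+(L/s)\,s\beta/N=\beta$. ∎

## B Feasibility Analysis

The proof above does not rely on this appendix. Here we show why the assumption is needed, when it holds, and what can be said without it.

**Claim 1.** *Fix $n,\epsilon_1,\epsilon_2,\beta_1,\beta_2$, and let $s=1$. On the dataset $\{0,\dots,n-1\}$, the probability of a miss tends to $1/2$ as $N\to\infty$.*

*Proof.* All centers $o\ge n-1$ have the same weight $e^{-\epsilon_1n/4}$, and the other centers have total weight at most $n$. So $\hat o\ge n-1$ with probability tending to $1$, and conditionally on this event $\hat o$ is uniform on $\{n-1,\dots,N\}$.

No record lies above such a center. Hence $f(\hat o,b)=0$ for every $b$, and $\hat b$ is uniform on $\{1,\dots,N\}$. The pair misses exactly when $\hat b\le\hat o-\lfloor n/2\rfloor$, and the probability of this tends to $1/2$. ∎

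**Claim 2.** *A center $o$ is feasible whenever $\min\{R(o),\,n-R(o)\}\ge\gamma+s+1$. In particular, (3) implies the feasibility assumption.*

*Proof.* Such a center has $o<N$, so $f(o,N)=\min\{R(o),n-R(o)\}\ge\gamma+s+1$. Also $f(o,0)=0$.

The records are distinct integers, so changing $b$ by at most $s$ changes $f(o,b)$ by at most $\lceil s\rceil\le s+1\le2s$. The largest radius is within $s$ of $N$, and therefore has $f\ge\gamma$. The smallest radius with $f\ge\gamma$ then has $f\le\gamma+2s$, which gives $q\ge-s$.

Finally, every $o\in C$ satisfies

$$\min\{R(o),n-R(o)\}=n/2+u(o)\ge(n-1)/2-\gamma_1,$$

and under (3) the right side is at least $\gamma+s+1$. ∎

**Claim 3.** *For every $n$, with no feasibility assumption,*

$$\Pr[(\hat o,\hat b)\text{ misses}]\le\frac Ns\,e^{-\lambda\gamma}+(N+1)\,e^{-\epsilon_1(n-2\gamma-2s-3)/4}.$$

*If $\epsilon_1=\epsilon_2$, the first term equals $\beta_1\beta_2/N$.*

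*Proof.* Summing Lemma A.1 over all radii gives the first term. By Claim 2, an infeasible center has $u(o)<\gamma+s+1-n/2$, while $u(m)\ge-1/2$. Applying (1) to each of the at most $N+1$ infeasible centers gives the second term. If $\epsilon_1=\epsilon_2$, then $e^{-\lambda\gamma}=(\beta_1/N)(s\beta_2/N)$. ∎

For example, take $N=10^8$, $\epsilon_1=\epsilon_2=1/2$, $\beta_1=\beta_2=0.005$, and $s=4$. Condition (3) holds for $n\ge570$. For $n\ge1000$, Claim 3 bounds the failure probability by $3\cdot10^{-13}$, compared with the nominal $10^{-2}$. This is consistent with the experiments in [3], which observed no misses.

## C Related Work

The closest work is Humphries et al. [3], to whom the algorithm, the privacy argument, and the $\beta_1+\beta_2$ guarantee are due. Their proof twice invokes the utility theorem for the exponential mechanism [2, Theorem 3.11]. That theorem rests on comparing a candidate with a near-optimal one, an idea that goes back to McSherry and Talwar [4]. We use this comparison directly, in (5) and for the centers outside $C$.

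Our contribution is the endpoint comparison (4) and its cancellation against (5), which replace the two-case rank analysis of [3]. The general device of bounding a probability by injecting bad outcomes into heavier ones is classical, and is familiar from the Peierls argument [5].

Earlier interval constructions select the two endpoints instead of a center and a radius. Sun et al. [6] do this for the median of a fixed dataset, and Drechsler et al. [1] do it for a population median while also accounting for sampling error. Our argument uses a feature specific to PostRI, namely that the second mechanism measures ranks from the output of the first.
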